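# Sharp Gaussian Width Bounds for Atomic Norms from a Single Subgradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of estimation with an atomic norm is governed by the Gaussian width of a tangent cone, or equivalently by its statistical dimension $\delta$. For sign-invariant norms on $\mathbb R^p$, Chen and Banerjee bounded this width using one subgradient, but their upper and lower bounds can differ by a power of $p$. We determine how much a subgradient reveals. For every sign-invariant norm, we give an explicit bound that is optimal up to a constant among all bounds using the same subgradient. A well-chosen subgradient loses only a factor $(\pi+o(1))\log(p/\delta)$. The constant $\pi$ is sharp, and we find the leading term of the worst-case loss for any number of subgradients. If the norm is also permutation invariant, one subgradient determines $\delta$ at an $s$-sparse vector up to an additive $O(\delta^{1/3}\log^{2/3}(es))$, and this order is optimal. Matching upper and lower bounds for the OWL and $k$-support norms follow.

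## 1 Introduction

Many problems in statistics and signal processing ask for a structured vector $\theta^*\in\mathbb R^p$ given $n\ll p$ observations $y=X\theta^*+\omega$. A standard approach encodes the structure in an atomic norm $\|\cdot\|_{\mathcal A}$ and minimizes that norm subject to a data-fit constraint [5, 6]. For Gaussian designs, the required sample size depends on the *tangent cone* and the *Gaussian width* of its spherical cap,

$$\mathcal T=\operatorname{cone}\{v:\|\theta^*+v\|_{\mathcal A}\le\|\theta^*\|_{\mathcal A}\},\qquad w=\mathbb E\sup_{v\in\mathcal T\cap\mathbb S^{p-1}}\langle g,v\rangle ,$$

where $g$ is standard Gaussian. The *statistical dimension* $\delta$ of $\mathcal T$ satisfies $w^2\le\delta\le w^2+1$ [1, Proposition 10.2], so we work with $\delta$. Error bounds for the generalized Dantzig selector hold once $n$ exceeds a multiple of $\delta$ [6], and noiseless recovery has a phase transition at $n=\delta$ [1].

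The usual estimate of $\delta$ is the expected squared distance from $g$ to the best dilate of the subdifferential [5, 17]. Its error was bounded in [1] by a quantity that is at least $2\sqrt{p/s}$ for the $L_1$ norm at an $s$-sparse vector. It was bounded in [11] by $O(\sqrt\delta)$ under a weak decomposability assumption, and in [10] in terms of a further parameter of the norm. This approach needs the entire subdifferential, and it leaves a high-dimensional integral to evaluate.

Chen and Banerjee [8] showed that one subgradient $u$ already gives a bound when the norm is invariant under sign changes. Suppose for simplicity that $u$ has $m<p-s$ zeros, none of them on the support of $\theta^*$. Their Theorem 4 reads

$$w^2\le m+\frac32s+\frac{2\kappa_{\max}^2}{\kappa_{\min}^2}\,s\log\frac{p-m}{s},\tag{1}$$

where $\kappa_{\max}$ is the largest $|u_i|$ on the support and $\kappa_{\min}$ is the smallest nonzero $|u_i|$ off it. Their lower bound has order $m+s$, for a subgradient of maximal support. The ratio $\kappa_{\max}/\kappa_{\min}$ is uncontrolled, and the two bounds can be polynomially far apart for every choice of $u$ (Example 2.2).

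In this paper we close that gap. For **every sign-invariant norm**, we replace (1) by an explicit bound that is optimal, up to a constant, for each $u$. We also identify a subgradient whose bound $D(u)$ satisfies

$$\delta\le D(u)\le\Big(\sqrt{\pi\log(p/\delta)}+\sqrt3\Big)^2\delta .\tag{2}$$

Neither the logarithm nor the constant $\pi$ can be improved. More generally, over all norms with $\delta\le d$, the best bound obtainable from $M$ subgradients has worst-case value

$$(\pi+o(1))\,d\log\frac{p}{d+\log M}.$$

For **symmetric norms**, which are also invariant under permutations, the loss disappears. This class contains the $L_1$, ordered weighted $L_1$ (OWL) and $k$-support norms treated in [8]. We obtain an elementary formula for $\delta$ up to universal constants, together with the asymptotically exact formula

$$\delta=p-\max_u\frac{\langle\mu,u\rangle^2}{\|u\|_2^2}-O\big(\delta^{1/3}\log^{2/3}(es)+\log\log(16p)\big).$$

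Here $u$ ranges over sorted subgradients, and $\mu$ is a vector of expected Gaussian order statistics that does not depend on the norm. A variant removes the $\log\log$ term, and the remaining error is of optimal order. No decomposability is assumed. The other two measures studied in [8], the width of the unit ball and the restricted norm compatibility, are not treated here.

Section 2 collects background. Section 3 gives the upper bounds, and Section 4 establishes their tightness. Section 5 treats the $k$-support norm, and Section 6 concludes. The longer proofs are in the supplementary material.

## 2 Background

Throughout, $\|\cdot\|_{\mathcal A}$ is sign-invariant and $\theta^*\neq0$. After relabeling coordinates and changing signs, we assume

$$\theta_1^*\ge\dots\ge\theta_s^*>0=\theta^*_{s+1}=\dots=\theta_p^* .$$

Let $S=\{1,\dots,s\}$ and $q=p-s$, and write $x=(x_S,x_{S^c})$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. An empty maximum is $0$. We put

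$$\alpha=\mathbb E|g_1|=\sqrt{2/\pi},\qquad\psi(t)=\mathbb E(|g_1|-t)_+^2\le e^{-t^2/2}\quad(t\ge0).$$

The subdifferential is $F=\{u:\|u\|_{\mathcal A}^*\le1,\ \langle u,\theta^*\rangle=\|\theta^*\|_{\mathcal A}\}$. The *normal cone* $N=\bigcup_{t\ge0}tF$ is the polar of $\mathcal T$, and [1]

$$\delta=\mathbb E\operatorname{dist}^2(g,N).$$

Every $u\in F$ has $u_S\ge0$, since otherwise a sign change would increase $\langle u,\theta^*\rangle$. Hence

$$s/2\le\delta\le p.\tag{3}$$

If $h$ lies in the polar of $N$, then $\langle g,h\rangle\le\|h\|_2\operatorname{dist}(g,N)$. So for any random vector $h$ with values in that polar,

$$\sqrt\delta\ge\mathbb E\langle g,h\rangle\big/(\mathbb E\|h\|_2^2)^{1/2}.\tag{4}$$

The cone $N$ is invariant under sign changes on $S^c$. Thus $\operatorname{dist}(x,N)$, which is sublinear, is also nondecreasing in $|x_i|$ for $i>s$. With each point $z$, the cone contains

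$$\operatorname{Box}(z)=\{x:x_S=z_S,\ |x_i|\le|z_i|\text{ for }i>s\},$$

which is the polar form of [8, Lemma 3]. The squared distance from $x$ to this box is

$$\ell(x,z)=\|x_S-z_S\|_2^2+\sum_{i>s}(|x_i|-|z_i|)_+^2 .$$

For $u^1,\dots,u^M\in F$, let $\delta^+(u^1,\dots,u^M)$ be the largest statistical dimension of a sign-invariant norm having these subgradients at $\theta^*$. This is the best upper bound that they can justify. We have

$$\delta^+(u^1,\dots,u^M)=\mathbb E\operatorname{dist}^2(g,N'),$$

where $N'$ is the convex cone generated by the boxes $\operatorname{Box}(u^j)$. Indeed, the normal cone of every such norm contains $N'$. It equals $N'$ for the norm $\max\{\max_j\sum_i|u_i^jx_i|,\ \eta\|x\|_2\}$ when $\eta>0$ is small.

We use two standard Gaussian inequalities.

**Lemma 1** *(a) If $\phi\ge0$ is 1-Lipschitz and $\mathbb P(\phi(g)\le r)\ge1/2$, then $(\mathbb E\phi(g)^2)^{1/2}\le r+\sqrt2$.*

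*(b) (Maurey–Pisier [15, Theorem 2.2]) Let $f$ be a Lipschitz map between Euclidean spaces, let $\Phi$ be convex, and let $g'$ be an independent copy of $g$. Then $\mathbb E\,\Phi(f(g)-\mathbb Ef(g))\le\mathbb E\,\Phi(\frac\pi2f'(g)g')$.*

For (a), the variable $Y=(\phi(g)-r)_+$ has variance at most 1 by the Gaussian Poincaré inequality. Cauchy–Schwarz gives $(\mathbb EY)^2\le\frac12\mathbb EY^2$, so $\mathbb EY^2\le2$.

We also need estimates for order statistics. The proof, in the supplementary material, follows the approach of Boucheron and Thomas [3].

**Lemma 2** *Let $Z_1\ge\dots\ge Z_q$ be the sorted magnitudes of $q$ independent standard Gaussians. Put $\nu_i=\mathbb EZ_i$ and $\bar\nu_j=\frac1j\sum_{i\le j}\nu_i$. For $1\le i,j\le q$ and $\epsilon>0$:*

*(a) $c\log(eq/j)\le\bar\nu_j^2\le\frac1j\sum_{l\le j}\nu_l^2\le4\log(eq/j)$;*

*(b) $\operatorname{Var}Z_i\le C/(i\log(eq/i))$;*

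*(c) $\mathbb E(Z_i-(1+\epsilon)\nu_i)_+^2\le C/(\epsilon i)^2$.*

## 3 General Upper Bounds

The bounds in this section hold for any subgradient. Section 4 explains which one to choose.

### 3.1 Sign-invariant norms

For $u\in F$, define

$$D(u)=\inf_{t\ge0}\mathbb E\,\ell(g,tu)=\inf_{t\ge0}\Big\{s+t^2\|u_S\|_2^2+\sum_{i>s}\psi(t|u_i|)\Big\}.$$

This expression is an intermediate step in the proof of (1) in [8], so it never exceeds the right side of (1). Our first theorem evaluates it and shows that no better use of $u$ is possible, up to a constant.

**Theorem 3** *Let $u\in F$, and let $v_1\le\dots\le v_q$ be the magnitudes of its entries outside $S$. Put*

$$\rho_j=\frac{\|u_S\|_2^2}{v_j^2},\qquad U(u)=\max_{1\le j\le q}\rho_j\log\Big(1+\frac j{\rho_j}\Big),$$

*where the $j$th term equals $j$ if $v_j=0$. Then $\delta\le\delta^+(u)$ and*

$$c\,(s+U(u))\le\delta^+(u)\le D(u)\le s+7\,U(u).$$

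*Proof:* The inequalities $\delta\le\delta^+(u)\le D(u)$ follow from the definitions. The case $q=0$ follows from (3), so let $q\ge1$ and write $U=U(u)$.

For the upper bound, take $t^2=4U/\|u_S\|_2^2$. The function $\rho\mapsto\rho\log(1+j/\rho)$ is increasing and $\log3>1$, so $j>2U$ forces $\rho_j\le U$. For such $j$,

$$t^2v_j^2/2=2U/\rho_j\ge2\log(1+j/\rho_j)\ge2\log(1+j/U).$$

Using $\psi\le1$ for $j\le2U$, we obtain

$$D(u)\le s+4U+2U+\sum_{j\ge1}(1+j/U)^{-2}\le s+7U .$$

For the lower bound, fix $j$ and let $k=\min\{j,\lceil\rho_j\rceil\}$. Among the $j$ coordinates carrying $v_1,\dots,v_j$, let $I$ consist of the $k$ with the largest $|g_i|$. The vector

$$h=\big(-kv_ju_S/\|u_S\|_2^2,\ (\operatorname{sign}(g_i)1_{\{i\in I\}})_{i>s}\big)$$

has nonpositive inner product with every point of $\operatorname{Box}(u)$, and $\|h\|_2^2=k^2/\rho_j+k$. By (4) and Lemma 2(a),

$$\delta^+(u)\ge c\min\{k,\rho_j\}\log(ej/k).$$

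If $\rho_j\ge1$, the right side is at least a constant times $\rho_j\log(1+j/\rho_j)$. If $\rho_j<1$, it equals $c\rho_j\log(ej)$, and $\rho_j\log(1+j/\rho_j)\le\rho_j\log(ej)+1$. Since $\delta^+(u)\ge s/2\ge1/2$, the claim follows. ∎

**Example 1.1 ($L_1$ norm):** For $u=\mathbf 1$, every $\rho_j$ equals $s$. Hence $U(u)=s\log(p/s)$, the familiar rate.

**Example 1.2 (OWL norm):** Consider $\sum_i\lambda_i|x|_i^\downarrow$ with $\lambda_i=i^{-1/4}$, and let $s=\lfloor\sqrt p\rfloor$. For the subgradient $u=\lambda$, the right side of (1) has order $p\log p$. Since $\rho_j\le Cp^{3/4}$, Theorem 3 gives $\delta\le Cp^{3/4}\log p$.

### 3.2 Symmetric norms

Define $\gamma(x)$ as follows. Within each set of indices in $S$ that share a common value of $\theta^*$, sort the entries of $x$ in decreasing order. On $S^c$, replace the entries by their magnitudes in decreasing order. Let $\mathcal M_p=\{x:x_1\ge\dots\ge x_p\ge0\}$ and $K=N\cap\mathcal M_p$.

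**Lemma 4** *The map $\gamma$ is 1-Lipschitz and preserves $\|\cdot\|_2$. For a symmetric norm, $\gamma(F)=F\cap\mathcal M_p$ and*

$$\operatorname{dist}(x,N)=\operatorname{dist}(\gamma(x),N)=\operatorname{dist}(\gamma(x),K).$$

*Proof:* The Lipschitz property is the rearrangement inequality. The vector $\gamma(x)$ is obtained from $x$ by a signed permutation fixing $\theta^*$, and such maps preserve $\|\cdot\|_2$, $F$ and $N$. If $u\in F$ and $\theta_i^*>\theta_j^*$, then $u_i\ge|u_j|$, because otherwise a signed swap would increase $\langle u,\theta^*\rangle$. Thus $\gamma(u)\in\mathcal M_p$. Finally, each $z\in N$ has $\gamma(z)\in K$ and $\|\gamma(x)-\gamma(z)\|_2\le\|x-z\|_2$. ∎

We call the elements of $F\cap\mathcal M_p$ *sorted subgradients*. Put

$$G=\gamma(g),\qquad\mu=\mathbb EG.$$

Then $G_{S^c}=Z$ and $\mu_{S^c}=\nu$ in the notation of Lemma 2, and $G_S$ is independent of $Z$. For a sorted subgradient $u$, let $\bar u_j=\frac1j\sum_{i=1}^ju_{s+i}$ and define

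$$D^\downarrow(u)=\inf_{t\ge0}\mathbb E\,\ell(G,tu),\qquad B(u)=p-\frac{\langle\mu,u\rangle^2}{\|u\|_2^2},$$

$$U^\downarrow(u)=\max_{1\le j\le q}\ \min\Big\{j,\frac{\|u_S\|_2^2}{\bar u_j^2}\Big\}\log\frac{eq}j .$$

Like $D(u)$, the quantity $D^\downarrow(u)$ is a scalar minimization of a sum of one-dimensional integrals.

**Theorem 5** *For every symmetric norm and every sorted subgradient $u$,*

$$\delta\le D^\downarrow(u)\le\min\{D(u),B(u)\}\qquad\text{and}\qquad\delta\le C\,(s+U^\downarrow(u)).$$

*Proof:* Lemma 4 gives $\operatorname{dist}^2(g,N)\le\ell(G,tu)$, so $\delta\le D^\downarrow(u)$. Since $u$ is sorted, $\gamma$ maps $\operatorname{Box}(tu)$ into itself. Hence $\ell(G,tu)\le\ell(g,tu)$, and $D^\downarrow(u)\le D(u)$. Also $\langle G,u\rangle\ge\langle g,u\rangle$, so $\langle\mu,u\rangle\ge0$ and

$$D^\downarrow(u)\le\min_{t\ge0}\mathbb E\|G-tu\|_2^2=B(u).\tag{5}$$

For the last claim, write $U=U^\downarrow(u)$ and $t=2\sqrt U/\|u_S\|_2$. Let $k$ be the largest $j\le q$ with $j\log(eq/j)\le U$, or $k=0$ if there is none. For $j>k$, the definition of $U$ and Lemma 2(a) give

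$$t\bar u_j\ge2\sqrt{\log(eq/j)}\ge\bar\nu_j .$$

Let $\nu'$ be $\nu$ with its first $k$ entries set to zero. The $j$ largest entries of $\nu'$ sum to at most $tj\bar u_j$. This is immediate if $j>k$ or $k=q$, and otherwise follows from $\nu_{k+1}\le t\bar u_{k+1}\le t\bar u_j$. By the standard characterization of weak majorization [13], $\nu'$ is therefore a convex combination of signed permutations of $tu_{S^c}$. So $(tu_S,\nu')\in N$, and

$$\operatorname{dist}^2((0,\nu),N)\le4U+\sum_{i\le k}\nu_i^2\le8U.$$

Monotonicity and sublinearity of the distance give

$$\operatorname{dist}(G,N)\le\|G_S\|_2+2\operatorname{dist}((0,\nu),N)+\|(Z-2\nu)_+\|_2 .$$

The last term has second moment at most $C$, by Lemma 2(c) with $\epsilon=1$. ∎

**Remark:** Sorting the Gaussian vector appears in Stojnic's analysis of the $L_1$ norm [17]. For OWL and general symmetric penalties, Hu and Lu [12] and Celentano [4] used concentration of empirical distributions to show that proximal maps are nearly separable. Their errors are measured relative to $p$. The errors below are measured relative to $\delta$, which may be far smaller.

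## 4 Tightness of the Bounds

### 4.1 Sign-invariant norms

A good subgradient is found by projecting one deterministic vector onto the normal cone.

**Theorem 6** *Write the projection of $(0,\alpha\mathbf 1)$ onto $N$ as $z=tu^\circ$, with $t\ge0$ and $u^\circ\in F$. Then (2) holds for $u=u^\circ$.*

*Proof:* We have $\operatorname{dist}(g,N)=\operatorname{dist}((g_S,|g_{S^c}|),N)$. Jensen's inequality therefore gives

$$\|z-(0,\alpha\mathbf 1)\|_2^2\le\delta.\tag{6}$$

The function $\sqrt{\ell(g,\cdot)}$ is 1-Lipschitz. Comparing $(\tau/\alpha)z$ with $(0,\tau\mathbf 1)$ and using Minkowski's inequality, we get for every $\tau\ge0$

$$\sqrt{D(u^\circ)}\le\sqrt{s+q\psi(\tau)}+\tau\sqrt{\pi\delta/2}.\tag{7}$$

Take $\tau^2=2\log(p/\delta)$. Then $q\psi(\tau)\le\delta$, and $s\le2\delta$ by (3). ∎

The next theorem shows that this loss is unavoidable and measures how much additional subgradients help. Define

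$$\Delta(p,d,M)=\sup\ \inf_{u^1,\dots,u^M\in F}\delta^+(u^1,\dots,u^M),$$

where the supremum runs over all sign-invariant norms on $\mathbb R^p$ and all $\theta^*$ with $\delta\le d$.

**Theorem 7** *Let $M\ge1$ and $R=p/(d+\log M)$. If $d\to\infty$ and $R\to\infty$, then*

$$\Delta(p,d,M)=(\pi+o(1))\,d\log R .$$

The proof is in the supplementary material.

**Remark:** The case $M=1$ shows that $\pi$ is the best constant in (2). If $d\le p^{0.99}$, then in the worst case any polynomial number of subgradients is no better than one, to leading order. When $d=o(p)$, a constant-factor guarantee for all sign-invariant norms requires exponentially many subgradients in $p$.

### 4.2 Symmetric norms

The point of $K$ nearest to $G$ is random, and we must show that a deterministic point does almost as well. Outside $S$ we can use the concentration of order statistics. On $S$ there may be no concentration at all: if the entries of $\theta_S^*$ are distinct, then $G_S=g_S$. What helps instead is that every point of $K$ is monotone, and monotone vectors can fit only a small part of the noise.

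**Lemma 8** *Let $\xi=G_S-\mu_S$ and $L=\log(es)$. For every $a\in\mathcal M_s$,*

$$\Gamma(a):=\mathbb E\sup_{x\in\mathcal M_s}\big\{2\langle\xi,x-a\rangle-\|x-a\|_2^2\big\}\le C\big(L+\|a\|_2^{2/3}L^{2/3}\big).$$

This is a version of the cube-root bounds for isotonic regression [7, 14, 18], with dependent noise and with $\|a\|_2$ in place of the range of $a$. The supplementary material gives a direct proof.

**Theorem 9** *Let the norm be symmetric. Write the projection of $\mu$ onto $K$ as $z=tu^\circ$, with $t\ge0$ and $u^\circ$ a sorted subgradient. Put $\mathcal E=\delta^{1/3}\log^{2/3}(es)$. Then*

$$\delta\le D^\downarrow(u^\circ)\le\delta+C\mathcal E,\tag{8}$$

$$\delta\le B(u^\circ)\le\delta+C\mathcal E+C\log\log(16p),\tag{9}$$

$$\delta\asymp s+U^\downarrow(u^\circ).\tag{10}$$

*The same statements hold with each bound minimized over all sorted subgradients.*

*Proof:* Theorem 5 gives the upper bounds on $\delta$ for every sorted subgradient, so it suffices to prove the reverse inequalities at $u^\circ$.

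Write $z=(a,b)$. Lemma 4 and Jensen's inequality give $\|\mu-z\|_2^2\le\delta$. Since $\|\mu_S\|_2^2\le s\le2\delta$, we have

$$\|a\|_2\le3\sqrt\delta,\qquad\|\nu-b\|_2^2\le\delta.\tag{11}$$

Because $1\le L\le s\le2\delta$, we also have $c\le\mathcal E\le C\delta$, and Lemma 8 gives $\Gamma(a)\le C\mathcal E$.

Let $G'=(G_S,\nu)=\mathbb E[G\mid G_S]$. Every $x\in K$ satisfies $\langle\mu-z,x-z\rangle\le0$, so

$$\begin{aligned}\|G'-x\|_2^2&=\|G'-z\|_2^2-2\langle G'-z,x-z\rangle+\|x-z\|_2^2\\&\ge\|G'-z\|_2^2-\big\{2\langle\xi,x_S-a\rangle-\|x_S-a\|_2^2\big\}.\end{aligned}$$

Minimize over $x\in K$ and take expectations. The conditional Jensen inequality gives $\mathbb E\operatorname{dist}^2(G',K)\le\delta$, and therefore

$$\mathbb E\|G'-z\|_2^2\le\delta+C\mathcal E.\tag{12}$$

By (5),

$$B(u^\circ)\le\mathbb E\|G-z\|_2^2=\mathbb E\|G'-z\|_2^2+\sum_i\operatorname{Var}Z_i .$$

Summing Lemma 2(b) over dyadic ranges of $i$ bounds the last term by $C\log\log(16p)$. This proves (9).

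To prove (8), we dilate $z$ slightly. Let $\epsilon=1/(2\delta)\le1$ and $k=\lceil(2\delta)^3\rceil$. Let $\tilde G$ be $G$ with $Z_i$ replaced by $\nu_i$ for all $i>k$. By (12) and Lemma 2(b),

$$A:=\mathbb E\|\tilde G-z\|_2^2\le\delta+C\mathcal E+C\log(ek)\le\delta+C\mathcal E .$$

On the three groups of coordinates we have

$$\begin{aligned}G_S-(1+\epsilon)a&=(1+\epsilon)(G_S-a)-\epsilon G_S,\\ Z_i-(1+\epsilon)b_i&\le(1+\epsilon)(Z_i-b_i)&&(i\le k),\\ Z_i-(1+\epsilon)b_i&\le(1+\epsilon)(\nu_i-b_i)+(Z_i-(1+\epsilon)\nu_i)_+&&(i>k).\end{aligned}$$

Minkowski's inequality and Lemma 2(c) now give

$$\big(\mathbb E\,\ell(G,(1+\epsilon)z)\big)^{1/2}\le(1+\epsilon)\sqrt A+\epsilon\sqrt s+\frac C{\epsilon\sqrt k}\le\sqrt A+\frac C{\sqrt\delta},$$

where we used $A\le C\delta$. Squaring yields $D^\downarrow(u^\circ)\le A+C$, which proves (8).

For (10), fix $j$ and let $\bar b_j=\frac1j\sum_{i\le j}b_i$. If $\bar b_j\ge\bar\nu_j/2$, then $t>0$, and (11) gives

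$$\|u^\circ_S\|_2^2/(\bar u_j^\circ)^2=\|a\|_2^2/\bar b_j^2\le36\delta/\bar\nu_j^2 .$$

Otherwise, Cauchy–Schwarz gives $j\bar\nu_j^2/4\le\|\nu-b\|_2^2\le\delta$. In both cases Lemma 2(a) bounds the $j$th term of $U^\downarrow(u^\circ)$ by $C\delta$. Together with $s\le2\delta$, this proves (10). ∎

The error in (8) does not involve $p$, and it is $o(\sqrt\delta)$. So $\sqrt{D^\downarrow(u^\circ)}-w\to0$ as $\delta\to\infty$, uniformly over all symmetric norms and signals. No other bound based on one subgradient has a smaller worst-case order of error.

**Theorem 10** *There are symmetric norms and vectors $\theta^*$, with $s$ arbitrarily large, that have the following property. Every $u\in F$ is also a subgradient at $\theta^*$ of a symmetric norm whose statistical dimension is at least $\delta+c\,\delta^{1/3}\log^{2/3}(es)$.*

The construction is in the supplementary material.

**Example 2.1 (OWL norm):** Suppose the nonzero entries of $\theta^*$ are distinct. For weights $\lambda$, the set $F$ is the product of $\{\lambda_S\}$ and the convex hull of the signed permutations of $\lambda_{S^c}$. Thus $u=\lambda$ minimizes $U^\downarrow$, and for all weights

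$$\delta\asymp s+\max_{1\le j\le q}\ \min\Big\{j,\ \frac{j^2(\lambda_1^2+\dots+\lambda_s^2)}{(\lambda_{s+1}+\dots+\lambda_{s+j})^2}\Big\}\log\frac{eq}j .$$

**Example 2.2 (comparison with (1)):** Take $\lambda_i=i^{-1/4}$ and $s=\lfloor\sqrt p\rfloor$ in Example 2.1. Then $\delta\asymp p^{3/4}$. Every subgradient has $\kappa_{\max}=1$, and has either $m\ge q/2$ or $\kappa_{\min}\le Cp^{-1/4}$. So the upper bound of [8] on $w^2$ is at least $cp$ for every subgradient, while the lower bound has order $p^{1/2}$.

## 5 Application to the $k$-Support Norm

The $k$-support norm [2] has dual norm $\|u\|_{(k)}$, the Euclidean norm of the $k$ entries of $u$ that are largest in magnitude. Upper bounds on its width appear in [6, 8, 16]. Theorem 9 gives the exact order for every signal.

**Theorem 11** *For the $k$-support norm, $\delta=p-\frac12$ if $s<k$. If $s\ge k$, let $\beta$ be the largest positive solution of $\sum_{i\le s}\min\{1,\theta_i^*/\beta\}=k$. Then*

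$$\delta\asymp\rho\log\Big(1+\frac p\rho\Big),\qquad\text{where }\rho=\sum_{i\le s}\max\{1,\theta_i^*/\beta\}^2 .$$

*Proof:* If $s<k$, then $F=\{\theta^*/\|\theta^*\|_2\}$. So $N$ is a ray and $\delta=p-\frac12$.

Let $s\ge k$. Maximality of $\beta$ gives $\theta_k^*\le\beta$. Put $u_i=\max\{\theta_i^*,\beta\}$ and $\eta_i=\min\{1,\theta_i^*/\beta\}$. Then $\theta_i^*=\eta_iu_i$, $\sum_i\eta_i=k$ and $\sum_i\eta_iu_i^2=\|u\|_{(k)}^2$. If $\|v\|_{(k)}\le1$, Cauchy–Schwarz gives

$$\langle v,\theta^*\rangle\le\|u\|_{(k)}\Big(\sum_i\eta_iv_i^2\Big)^{1/2}\le\|u\|_{(k)},$$

with equality throughout exactly when $v_S=u_S/\|u\|_{(k)}$. Since $u_k=\beta$, it follows that $F=\operatorname{Box}(u/\|u\|_{(k)})$. The minimum of $U^\downarrow$ is therefore

$$\max_j\ \min\{j,\rho\}\log(eq/j)\asymp\rho\log(1+q/\rho).$$

As $\rho\ge s$, we have $s+\rho\log(1+q/\rho)\asymp\rho\log(1+p/\rho)$. Theorem 9 completes the proof. ∎

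**Remark:** Choosing $k<s$ does not by itself ensure a small sample size. For $k=2$, $p\ge4$ and $\theta^*=(\sqrt p,1,1,0,\dots,0)$, we get $\beta=2$ and $\rho=p/4+2$. Hence $\delta\asymp p$.

## 6 Conclusions

We have determined the accuracy with which one subgradient can bound the Gaussian width of a tangent cone. For sign-invariant norms, the worst-case loss in statistical dimension is a factor $(\pi+o(1))\log(p/\delta)$, and further subgradients help only through the logarithm of their number. For symmetric norms, the worst-case loss is additive, of order $\delta^{1/3}\log^{2/3}(es)$. In both cases a suitable subgradient comes from a single deterministic projection.

## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 2014.

[2] A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *NIPS*, 2012.

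[3] S. Boucheron and M. Thomas. Concentration inequalities for order statistics. *Electronic Communications in Probability*, 2012.

[4] M. Celentano. Approximate separability of symmetrically penalized least squares in high dimensions: characterization and consequences. arXiv:1906.10319.

[5] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 2012.

[6] Soumyadeep Chatterjee, S. Chen, and A. Banerjee. Generalized Dantzig selector: Application to the $k$-support norm. *NIPS*, 2014.

[7] Sourav Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.

[8] S. Chen and A. Banerjee. Structured estimation with atomic norms: General bounds and applications. *NIPS*, 2015.

[9] H. A. David and H. N. Nagaraja. *Order Statistics*, 3rd edition. Wiley, 2003.

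[10] S. Daei, F. Haddadi, A. Amini, and M. Lotz. On the error in phase transition computations for compressed sensing. arXiv:1806.10583.

[11] R. Foygel and L. Mackey. Corrupted sensing: Novel guarantees for separating structured signals. *IEEE Transactions on Information Theory*, 2014.

[12] H. Hu and Y. M. Lu. Asymptotics and optimal designs of SLOPE for sparse linear regression. *ISIT*, 2019.

[13] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd edition. Springer, 2011.

[14] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.

[15] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

[16] E. Richard, G. Obozinski, and J.-P. Vert. Tight convex relaxations for sparse matrix factorization. arXiv:1407.5158.

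[17] M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666.

[18] C.-H. Zhang. Risk bounds in isotonic regression. *Annals of Statistics*, 2002.

# Supplementary Material

## 1 Proof of Lemma 2

The function $x\mapsto-\log\mathbb P(|g_1|>x)$ is convex and increasing on $[0,\infty)$. It vanishes at $0$ with slope $\alpha$, is at least $x^2/2$, and is asymptotic to $x^2/2$. Its inverse $f$ is therefore concave, with

$$f(0)=0,\qquad f(y)\le\min\{y/\alpha,\sqrt{2y}\},\qquad f(y)\ge c\sqrt y\quad(y\ge\log2).$$

By Rényi's representation [9], $Z_i$ has the law of $f(Y_i)$, where $Y_i=\sum_{j=i}^qE_j/j$ and the $E_j$ are independent standard exponentials. The mean $y_i$ and variance $\sigma_i^2$ of $Y_i$ satisfy

$$\log\frac{q+1}i\le y_i\le\log\frac{eq}i,\qquad\sigma_i^2\le\min\Big\{\frac2i,\frac{y_i}i,y_i^2\Big\},\qquad\mathbb E(Y_i-y_i)^4\le9\sigma_i^4 .$$

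Put $m_i=f(y_i)$. Concavity and $f(0)=0$ give

$$|f(Y_i)-m_i|\le(m_i/y_i)|Y_i-y_i|.\tag{S.1}$$

Jensen's inequality gives $\nu_i\le m_i$. Since $\mathbb E(y_i-Y_i)_+\le\sigma_i/2\le y_i/2$, inequality (S.1) gives $\nu_i\ge m_i/2$.

(a) The upper bound follows from $\nu_l^2\le2\log(eq/l)$ and $j!\ge(j/e)^j$. For the lower bound, take $i=\lceil j/2\rceil$. Then $\bar\nu_j\ge\nu_i/2\ge f(y_i)/4$, and $y_i\ge\max\{\log2,\log(q/j)\}$.

(b) By (S.1),

$$\operatorname{Var}Z_i\le(m_i/y_i)^2\sigma_i^2\le\frac2i\min\Big\{\frac\pi2,\frac2{y_i}\Big\}\le\frac C{i(1+y_i)},$$

and $1+y_i\ge\log(eq/i)$.

(c) Again by (S.1),

$$\mathbb E(Z_i-\nu_i)^4\le16\,\mathbb E(Z_i-m_i)^4\le\frac{144\,m_i^4}{y_i^2i^2}\le\frac{C\nu_i^2}{i^2}.$$

Now apply $(x-t)_+\le x^2/t$ with $x=Z_i-\nu_i$ and $t=\epsilon\nu_i$. ∎

## 2 Proof of Theorem 7

**Upper bound.** Fix a norm and a signal with $\delta\le d$. If $\log M\le d$, then $p/d\le2R$, and (7) with $\tau^2=2\log(p/d)$ proves the bound. So assume $\log M>d$. Define $\tau$ and $m$ by

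$$e^{-\tau^2/2}=\frac1{R\log^2R},\qquad m=4pe^{-\tau^2/2}\le\frac{8\log M}{\log^2R}.$$

Let $\mathcal Z$ be the set of nonnegative integer vectors $\zeta\in\mathbb R^q$ with $\|\zeta\|_1\le m$. Then

$$\log|\mathcal Z|=\log\binom{q+\lfloor m\rfloor}{\lfloor m\rfloor}\le m\log\frac{2ep}m=o(\log M).$$

Since $M\to\infty$, eventually $|\mathcal Z|\le M-1$.

Choose $u^\circ$ from Theorem 6. For each $\zeta\in\mathcal Z$, also choose a subgradient whose ray contains the projection of $(0,\zeta)$ onto $N$. Let $N'$ be the cone generated by the boxes of these subgradients. By construction and (6),

$$\operatorname{dist}((0,\zeta),N')=\operatorname{dist}((0,\zeta),N)\quad(\zeta\in\mathcal Z),\qquad\operatorname{dist}((0,\mathbf 1),N')\le\sqrt{\pi d/2}.$$

Now take $\zeta_i=\lfloor(|g_{s+i}|-\tau)_+\rfloor$. Coordinatewise, $\zeta\le|g_{S^c}|\le\zeta+(\tau+1)\mathbf 1$. Since $\lfloor x\rfloor\le x^2$ for $x\ge0$, we have $\mathbb E\|\zeta\|_1\le q\psi(\tau)\le m/4$. Thus $\zeta\in\mathcal Z$ with probability at least $3/4$. On that event, monotonicity and sublinearity give

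$$\begin{aligned}\operatorname{dist}(g,N')&\le\|g_S\|_2+\operatorname{dist}((0,\zeta),N)+(\tau+1)\sqrt{\pi d/2}\\&\le2\|g_S\|_2+\operatorname{dist}(g,N)+(\tau+1)\sqrt{\pi d/2}.\end{aligned}$$

By (3), the sum of the first two terms has mean at most $4\sqrt d$. It is therefore at most $16\sqrt d$ with probability at least $3/4$. Lemma 1(a) yields

$$\big(\mathbb E\operatorname{dist}^2(g,N')\big)^{1/2}\le(\tau+1)\sqrt{\pi d/2}+16\sqrt d+\sqrt2 .$$

Since $\tau^2\sim2\log R$, the upper bound follows.

**Lower bound.** Let $\theta^*=e_1$, $q=p-1$, $a=\sqrt{d-3}$ and $r=\alpha q+\sqrt q$. Define a sign-invariant convex body and a norm by

$$Y=\Big\{y\in\mathbb R^q:\|y\|_1\le r,\ \sum_ie^{|y_i|}\le32q\Big\},\qquad\|x\|_{\mathcal A}=a|x_1|+\max_{y\in Y}\langle y,x_{S^c}\rangle .$$

Then $F=\{a\}\times Y$. Since $\mathbb Ee^{|g_1|}<4$, the Chebyshev and Markov inequalities give

$$\mathbb P(g_{S^c}\notin Y)\le(1-2/\pi)+1/8<1/2 .$$

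Lemma 1(a) then gives $\delta\le\mathbb E\operatorname{dist}^2(g,F)\le1+a^2+2=d$.

Fix any subgradients $(a,y^1),\dots,(a,y^M)$. Let $\kappa=(\log^3R)/R$, and choose $\tau$ with $\mathbb P(|g_1|>\tau)=\kappa$. Then

$$\tau^2\sim2\log R,\qquad\kappa q\sim(d+\log M)\log^3R.\tag{S.2}$$

Put $b_i=1_{\{|g_{1+i}|>\tau\}}$ and $Q=\max_j\sum_i|y_i^j|b_i$. The vector

$$h=\big(-Q/a,\ (\operatorname{sign}(g_{1+i})b_i)_{i\le q}\big)$$

has nonpositive inner product with every point of the $M$ boxes. It is independent of $g_1$, so $\mathbb E\langle g,h\rangle\ge\tau\kappa q$.

To bound $Q$, truncate at $T=2\log R$. Every $y\in Y$ satisfies

$$\sum_i(|y_i|-T)_+\le e^{-T}\sum_ie^{|y_i|}\le32q/R^2=o(\kappa q).$$

Let $c_i=\min\{|y_i|,T\}$, $\epsilon=1/\log R$ and $\lambda=\epsilon/T$. Since $e^x-1\le(1+\epsilon)x$ for $0\le x\le\epsilon\le1$,

$$\mathbb E\exp\Big(\lambda\sum_ic_ib_i\Big)\le\exp\Big(\kappa\sum_i(e^{\lambda c_i}-1)\Big)\le\exp\big(\lambda(1+\epsilon)\kappa r\big).$$

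By a union bound, the largest of the $M$ truncated sums exceeds $(1+\epsilon)\kappa r+(\log M+x)/\lambda$ with probability at most $e^{-x}$. Using (S.2),

$$(\mathbb EQ^2)^{1/2}\le(1+\epsilon)\kappa r+2(\log M+\sqrt2)\log^2R+o(\kappa q)=(\alpha+o(1))\kappa q .$$

As $d=o(\kappa q)$, it follows that

$$\mathbb E\|h\|_2^2=\mathbb EQ^2/a^2+\kappa q\le(\alpha^2+o(1))(\kappa q)^2/d .$$

Applying (4) to the cone generated by the boxes gives

$$\delta^+\ge(1-o(1))\tau^2d/\alpha^2=(\pi-o(1))\,d\log R,$$

uniformly in the chosen subgradients. ∎

## 3 Proof of Lemma 8

The supremum defining $\Gamma$ is a finite convex function of $\xi$. The map $g_S\mapsto G_S$ is Lipschitz, and its Jacobian is almost everywhere a permutation matrix. By Lemma 1(b), replacing $\xi$ by $\pi/2$ times a standard Gaussian vector can only increase the expectation. After rescaling $x$ and $a$, it suffices to treat a standard Gaussian $\xi$.

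Fix an integer $r\ge1$ and let $J=\lceil\log_2(s+1)\rceil$. Starting from $0$, lay out $r$ intervals of length $1$, then $r$ of length $2$, then $r$ of length $4$, and so on up to length $2^{J-1}$. Denote the endpoints by $0=t_0<\dots<t_k=n$ and the lengths by $n_j=t_j-t_{j-1}$. Here $k=rJ$ and $n\ge s$. Extend $x$ and $a$ by zeros through index $n+1$, and extend $\xi$ by independent standard Gaussians.

Let $W_i=\xi_1+\dots+\xi_i$, and let $\bar W$ be its linear interpolation at the points $t_j$. Put

$$O_j=\max_{t_{j-1}\le i\le t_j}|W_i-\bar W_i|,\qquad O_0=O_{k+1}=0 .$$

Then $O_j=0$ for $j\le r$, and Doob's inequality gives $\mathbb EO_j^2\le16n_j$. Let $V$ be piecewise linear with $V_{t_j}=O_j+O_{j+1}$. On the $j$th interval, $O_j\le V_i\le O_{j-1}+O_j+O_{j+1}$. Thus $\phi=\bar W+V-W$ is nonnegative, and $\phi_0=0$.

Write $(\nabla\phi)_i=\phi_i-\phi_{i-1}$ and $v=x-a$. Summation by parts and $x_{i+1}\le x_i$ give

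$$\langle\xi,v\rangle=\langle\xi+\nabla\phi,v\rangle+\sum_{i=1}^n\phi_i(v_{i+1}-v_i)\le\langle\nabla(\bar W+V),v\rangle+\sum_{i=1}^s\phi_i(a_i-a_{i+1}).$$

Hence, simultaneously for all $x\in\mathcal M_s$,

$$2\langle\xi,v\rangle-\|v\|_2^2\le\|\nabla(\bar W+V)\|_2^2+2\sum_{i=1}^s\phi_i(a_i-a_{i+1}).\tag{S.3}$$

For the first term, $\mathbb E\|\nabla\bar W\|_2^2=k$. Adjacent lengths differ by a factor of at most 2, so

$$\mathbb E\|\nabla V\|_2^2=\sum_{j=1}^k\mathbb E(O_{j+1}-O_{j-1})^2/n_j\le Ck .$$

For the second term, $\mathbb E\phi_i=\mathbb EV_i$, and this vanishes for $i<r$. If $i\ge r$ and $t_{j-1}<i\le t_j$, then $n_j\le2i/r$. Hence $\mathbb E\phi_i\le C\sqrt{i/r}$ for all $i$. Moreover,

$$\sum_{i\le s}\sqrt i\,(a_i-a_{i+1})=\sum_{i\le s}a_i(\sqrt i-\sqrt{i-1})\le\|a\|_2\sqrt L .$$

The right side of (S.3) therefore has expectation at most $C(rL+\|a\|_2\sqrt{L/r})$. Take $r=1+\lfloor(\|a\|_2^2/L)^{1/3}\rfloor$. ∎

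## 4 Proof of Theorem 10

**Construction.** Let $J$ be large and $r=2^J$. Build $S$ from consecutive levels $l=0,\dots,J-1$, where level $l$ consists of $4r$ consecutive segments of length $4^l$. Then $s\le\frac43r^3$. Put $\theta_i^*=s+1-i$ on $S$.

Let $a\in\mathbb R^s$ be constant on segments. Its value on a segment of level $l$ exceeds its value on the next segment by $2^{-l}$, where the value after the last segment is taken to be $1$. On level $l$ we have $1\le a_i\le1+8r2^{-l}\le9r2^{-l}$. So $A=\|a\|_2^2$ satisfies $s\le A\le324r^3J$. Set $q=\lceil A\rceil$ and $p=s+q$.

Divide each level into $r$ groups of four consecutive segments, giving $k=rJ$ groups. For group $j$, of level $l$, let $\beta_j$ take the values $2^{-l-1}(1,-1,-1,1)$ on its four segments and vanish elsewhere. The $\beta_j$ are orthonormal. They are orthogonal to $a$ and to $\theta_S^*$, because within a group the segment sums of either vector form an arithmetic progression. Let

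$$\mathcal X=\Big\{a+\sum_{j=1}^k\eta_j\beta_j:\ |\eta_j|\le1\Big\}.$$

The perturbations on the two sides of a drop of size $2^{-l}$ are each at most $2^{-l-1}$ in magnitude. Hence $(x,\mathbf 1)\in\mathcal M_p$ for every $x\in\mathcal X$.

Let $\|\cdot\|_x$ be the OWL norm with weights $(x,\mathbf 1)$, and let $\delta_x$ be its statistical dimension at $\theta^*$. Its subdifferential there is $\{x\}\times[-1,1]^q$. Define $\|\cdot\|_{\mathcal A}=\max_{x\in\mathcal X}\|\cdot\|_x$. All these norms agree at $\theta^*$, so

$$F=\mathcal X\times[-1,1]^q .$$

In particular, every $u\in F$ is a subgradient of some $\|\cdot\|_x$.

**Comparison of $\delta$ and $\delta_x$.** Let $t_0>0$ minimize $H(t)=s+At^2+q\psi(t)$. Then $At_0=q\,\mathbb E(|g_1|-t_0)_+\ge A(\alpha-t_0)$, so $t_0>1/3$. By orthogonality,

$$\delta\le\mathbb E\operatorname{dist}^2(g,t_0F)=H(t_0)-k(1-\psi(t_0))\le H(t_0)-k/20 .$$

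For $x\in\mathcal X$ we have $\delta_x=\mathbb E\min_{t\ge0}\Phi(t)$, where

$$\Phi(t)=\|g_S-tx\|_2^2+\sum_{i>s}(|g_i|-t)_+^2 .$$

Let $t_1>0$ minimize $\mathbb E\Phi$. Since $\Phi(t)-\|x\|_2^2t^2$ is convex,

$$\min_{t\ge0}\Phi(t)\ge\Phi(t_1)-\frac{\Phi'(t_1)^2}{4\|x\|_2^2}.$$

The variable $\Phi'(t_1)$ has mean zero and variance at most $4\|x\|_2^2+4q$. Also $\|x\|_2^2\ge A\ge q/2$. Therefore

$$\delta_x\ge\mathbb E\Phi(t_1)-3\ge H(t_0)-3\ge\delta+k/20-3 .$$

Finally, $\delta\le p\le3A\le Cr^3J$ and $\log(es)\le CJ$. Hence $\delta^{1/3}\log^{2/3}(es)\le CrJ=Ck$, which proves the theorem for all large $J$. ∎
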